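# Strict feasibility and solvability for pseudomonotone equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets of a finite-dimensional Hadamard manifold on which strict feasibility characterizes nonemptiness and boundedness of the solution set for all pseudomonotone equilibrium problems satisfying standard convexity and semicontinuity conditions. They are the sets whose asymptotic cone has a solid dual at every point. Stable pseudomonotonicity is not needed. In Euclidean space this condition means that the set contains no line, and we prove the same in symmetric spaces of noncompact type and rank at most two. Our main result is that this fails in a product of 100 hyperbolic planes, and hence for positive definite matrices of order at least 200. There, a monotone problem on a line-free closed convex set can have exactly one solution and no strictly feasible point. The construction also gives a negative answer to a question of Leeb and Ramos-Cuevas: a closed convex subset of a spherical building need be neither a subbuilding nor contained in a ball of radius $\pi/2$.

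*Keywords:* Equilibrium problem, strict feasibility, pseudomonotone bifunction, Hadamard manifold, spherical building.

*2020 MSC:* 49J40, 90C33, 53C35, 51E24.

## 1. Introduction

Let $M$ be a Hadamard manifold, that is, a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive curvature. Given a nonempty closed convex set $K\subset M$ and a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem [4, 6] asks for $\bar x\in K$ with

$$f(\bar x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$

The dual problem asks for $\bar x\in K$ with

$$f(y,\bar x)\le 0,\quad \forall y\in K. \tag{1.2}$$

We write $S^P$ and $S^D$ for the two solution sets.

Since Karamardian [13], a strictly feasible point has served as a one-point certificate that the solution set is nonempty and bounded. The basic question is when such a certificate must exist. For pseudomonotone variational inequalities and complementarity problems in $\mathbb R^N$, see [7] and [8, Chapter 2]. In reflexive Banach spaces, the question was studied by He and Ng [10] and He, Mao and Zhou [9], and for monotone bifunctions by Hu and Fang [11]. Wangkeeree and Preechasilp [19] treated stably pseudomonotone bifunctions on sets with a solid dual cone.

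These results need $K$ to be well-positioned [1]. In $\mathbb R^N$ this means only that $K$ contains no line, because a closed convex cone without lines lies, apart from its vertex, in an open half-space.

The purpose of this paper is to answer the question on Hadamard manifolds, where existence theorems are known from [6, 17, 18]. For bifunctions satisfying conditions $(f_1)$–$(f_3)$ below, we prove the following.

- Strict feasibility characterizes nonempty bounded solution sets for all such bifunctions on $K$ if and only if every asymptotic cone of $K$ has a solid dual (Theorem 3.3).
- In symmetric spaces of noncompact type and rank at most two, this holds if and only if $K$ contains no line (Theorem 3.4).
- In a product of 100 hyperbolic planes, the characterization fails on a set without lines, even for a monotone bifunction (Theorem 3.7).

The last result has a consequence outside equilibrium theory. A closed convex subset of a round sphere is a subsphere or lies in a hemisphere centred in the set. Leeb and Ramos-Cuevas [16, Introduction], following Kleiner and Leeb [15], asked whether a closed convex subset of a spherical building must likewise be a subbuilding or lie in a ball of radius $\pi/2$ centred in the set. The answer is positive in dimension one, and Balser and Lytchak [3] proved a fixed point version in dimension two. Corollary 3.8 shows that the answer is negative in general. We know of no earlier counterexample.

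## 2. Preliminaries

Throughout, $K\subset M$ is nonempty, closed and convex, and $\log_x=\exp_x^{-1}$. A *line* is a nonconstant geodesic defined on $\mathbb R$. The asymptotic cone of $K$ at $x\in K$ and its dual are

$$K_\infty(x):=\{v\in T_xM:\exp_x(tv)\in K,\ \forall t\ge0\},$$

$$K_\infty(x)^*:=\{w\in T_xM:\langle w,v\rangle\ge0,\ \forall v\in K_\infty(x)\}.$$

We call $K$ *pointed* if $\operatorname{int}K_\infty(x)^*\ne\emptyset$ for all $x\in K$. Equivalently, at each $x\in K$ some vector has a positive inner product with every nonzero element of $K_\infty(x)$. A pointed set contains no line.

Following [11], we call $x\in K$ *feasible* if $f(x,\exp_xv)\ge0$ for all $v\in K_\infty(x)$. The set of *strictly feasible* points is

$$\mathcal F_K^+:=\{x\in K: f(x,\exp_xv)>0,\ \forall v\in K_\infty(x)\setminus\{0\}\}.$$

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

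Let $M(\infty)$ be the set of asymptotic classes of rays, with the angular metric $\angle=\sup_{x\in M}\angle_x$. Let $K(\infty)$ consist of the classes of rays in $K$. We use the following standard facts; see [5, Chapters II.2, II.3, II.8, II.9] and, for (iv), [12].

**Lemma 2.1.** *Let $x\in K$.*

(i) *The metric projection $P_K$ is continuous. If $x=P_K(q)$, then $\langle\log_xq,\log_xy\rangle\le0$ for all $y\in K$.*

(ii) *The closure of $\{t\log_xy:t\ge0,\ y\in K\}$ is a convex cone.*

(iii) *The Busemann function $b_\omega$ of $\omega\in M(\infty)$ is convex and $C^1$, and $-\nabla b_\omega(x)$ is the unit vector at $x$ pointing to $\omega$. If $\omega\in K(\infty)$, this vector belongs to $K_\infty(x)$.*

(iv) *Along a unit speed ray $\gamma$ ending at $\omega'$, one has $b_\omega(\gamma(t))/t\to-\cos\angle(\omega,\omega')$.*

(v) *$K(\infty)$ is closed and convex, that is, it contains the shortest path between any two of its points at angle less than $\pi$.*

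If $M$ is a symmetric space of noncompact type and rank $r$, then $M(\infty)$ is a spherical building of dimension $r-1$. Moreover, any two points at angle $\pi$ are the ends of a line; see [14] and [5, Chapter II.10].

**Lemma 2.2.** *If $M$ is a symmetric space of noncompact type and $K$ contains no line, then no two points of $K(\infty)$ are at angle $\pi$.*

*Proof.* Suppose that a line $\gamma$ of $M$ has both ends in $K(\infty)$. Then $d(\gamma(t),K)$ is bounded. The segments joining $P_K\gamma(-t)$ to $P_K\gamma(t)$ lie in $K$ and pass within a bounded distance of $\gamma(0)$. A subsequence converges to a line in $K$. □

The next lemma is due to Németh [18] for vector fields; see also [17].

**Lemma 2.3.** *Let $K$ be compact and let $x\mapsto T(x)\subset T_xM$ be upper semicontinuous on $K$ with nonempty compact convex values. Then there are $x\in K$ and $u\in T(x)$ such that $\langle u,\log_xy\rangle\ge0$ for all $y\in K$.*

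*Proof.* Suppose first that $T=V$ is a continuous vector field. Since $K$ is a retract of a closed ball, the map $x\mapsto P_K\exp_x(-V(x))$ has a fixed point. Lemma 2.1(i) gives the claim.

In general, trivialize $TM$. By Cellina's approximate selection theorem [2, Section 1.12], there are continuous fields $V_q$ whose graphs lie within $1/q$ of the graph of $T$. That graph is compact, so we may solve the problem for $V_q$ and pass to a subsequential limit. □

## 3. Main results

We consider bifunctions with the following properties.

$(f_1)$ For each $x\in K$, we have $f(x,x)=0$, and $f(x,\cdot)$ is lower semicontinuous and convex along the geodesics of $K$ issuing from $x$.

$(f_2)$ There is an upper semicontinuous map $x\mapsto T(x)\subset T_xM$ on $K$, with nonempty compact convex values, such that $\langle u,\log_xy\rangle\le f(x,y)$ for all $x,y\in K$ and $u\in T(x)$.

$(f_3)$ $f$ is pseudomonotone.

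The first two conditions cover both of the usual settings. They hold for variational inequalities, where $f(x,y)=\max_{u\in T(x)}\langle u,\log_xy\rangle$ with $T$ as above. They also hold if $f$ is continuous on $K\times M$, vanishes on the diagonal and is convex in $y$. In that case $T(x)$ is the subdifferential of $f(x,\cdot)$ at $x$.

**Lemma 3.1.** *Assume $(f_1)$–$(f_3)$. Then $S^P=S^D$. If $\mathcal F_K^+\neq\emptyset$, this set is nonempty and bounded.*

*Proof.* By $(f_3)$, $S^P\subset S^D$. Let $x\in S^D$ and $y\in K$. Put $\gamma(t)=\exp_x(t\log_xy)$ and choose $u_t\in T(\gamma(t))$ for $0<t\le1$. Then

$$-t\langle u_t,\gamma'(t)\rangle\le f(\gamma(t),x)\le0 .$$

Letting $t\downarrow0$ along a subsequence gives $u\in T(x)$ with $0\le\langle u,\log_xy\rangle\le f(x,y)$. Hence $x\in S^P$.

Now let $x_0\in\mathcal F_K^+$ and $D:=\{y\in K:f(x_0,y)\le0\}$. Suppose that $y_q\in D$ tends to infinity. The unit vectors $v_q$ pointing from $x_0$ to $y_q$ have a cluster point $v\in K_\infty(x_0)$. By $(f_1)$, $f(x_0,\exp_{x_0}v_q)\le0$ for large $q$, and so $f(x_0,\exp_{x_0}v)\le0$. This contradicts strict feasibility. Thus $D$ is bounded, and so is $S^D\subset D$.

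Choose a closed ball $B$ containing $D$ in its interior, and let $x,u$ be given by Lemma 2.3 on $K\cap B$. Then $f(x,x_0)\ge0$, so $x\in D$ by $(f_3)$. Every geodesic from $x$ to a point $y\in K$ therefore starts in $K\cap B$. This gives $0\le\langle u,\log_xy\rangle\le f(x,y)$, so $x\in S^P$. □

As in [9, 11, 19], strictly feasible points will be found as solutions of a perturbed problem. That problem need not be pseudomonotone.

**Lemma 3.2.** *Assume $(f_1)$–$(f_3)$ and let $S^P$ be nonempty and bounded. Let $\xi$ be a continuous vector field on $K$. For every sufficiently small $\varepsilon>0$, there is $x\in K$ such that*

$$f(x,y)\ge\varepsilon\langle\xi(x),\log_xy\rangle,\quad\forall y\in K. \tag{3.1}$$

*Proof.* Fix $o\in S^P$ and a closed ball $B$ centred at $o$ with $S^P\subset\operatorname{int}B$. Apply Lemma 2.3 to $T-\varepsilon\xi$ on $K\cap B$, obtaining a point $x_\varepsilon$. If $x_\varepsilon\in\operatorname{int}B$, it satisfies (3.1).

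Suppose instead that $x_\varepsilon\in\partial B$ along a sequence $\varepsilon\downarrow0$. In the limit we obtain $x\in K\cap\partial B$ and $u\in T(x)$ with

$$\langle u,\log_xy\rangle\ge0,\quad\forall y\in K\cap B. \tag{3.2}$$

Since $o\in S^D$, we also have $\langle u,\log_xo\rangle\le f(x,o)\le0$.

Given $y\in K$, choose $t>0$ so small that $w:=\log_xo+t\log_xy$ satisfies $\langle w,\log_xo\rangle>0$. By Lemma 2.1(ii), $w$ is a limit of vectors $w_q=t_q\log_xy_q$ with $t_q\ge0$ and $y_q\in K$. For large $q$, the geodesic with initial vector $w_q$ starts in $K\cap B$. Hence (3.2) gives

$$0\le\langle u,w\rangle\le t\langle u,\log_xy\rangle\le tf(x,y).$$

Thus $x\in S^P\cap\partial B$, a contradiction. □

For $o\in K$, put

$$f_o(x,y):=-\langle\log_xo,\log_xy\rangle .$$

This is the variational inequality for the gradient of the convex function $\frac12d(o,\cdot)^2$. It is monotone, it satisfies $(f_1)$–$(f_3)$, and its only solution is $o$.

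**Theorem 3.3.** *For a nonempty closed convex subset $K$ of a Hadamard manifold, the following statements are equivalent.*

(i) *$K$ is pointed.*

(ii) *For every $f$ satisfying $(f_1)$–$(f_3)$, the set $S^P=S^D$ is nonempty and bounded if and only if $\mathcal F_K^+\ne\emptyset$.*

(iii) *For every $o\in K$, the bifunction $f_o$ has a strictly feasible point.*

*Proof.* (i) ⇒ (ii): One implication is Lemma 3.1. For the other, note that the set of pairs $(x,v)$ with $x\in K$, $v\in K_\infty(x)$ and $|v|=1$ is closed. Hence a continuous field whose value at $x$ lies in $\operatorname{int}K_\infty(x)^*$ has the same property at nearby points of $K$. A partition of unity yields a continuous field $\xi$ with

$$\langle\xi(x),v\rangle>0,\quad \forall x\in K,\ \forall v\in K_\infty(x)\setminus\{0\}.$$

If $S^P$ is nonempty and bounded, Lemma 3.2 gives a solution of (3.1), and any such solution is strictly feasible.

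(ii) ⇒ (iii): The solution set for $f_o$ is $\{o\}$.

(iii) ⇒ (i): Let $o\in K$ and let $x$ be strictly feasible for $f_o$. For $\omega\in K(\infty)$, Lemma 2.1(iii) gives $\langle\nabla b_\omega(x),\log_xo\rangle>0$. The derivative of $b_\omega$ along the geodesic from $x$ to $o$ is nondecreasing, so $\langle-\nabla b_\omega(o),\log_ox\rangle>0$. Thus $\log_ox$ has a positive inner product with every unit vector of $K_\infty(o)$. □

It remains to compare pointedness with the absence of lines.

**Theorem 3.4.** *Let $M$ be a symmetric space of noncompact type and rank at most two. Then $K$ is pointed if and only if it contains no line.*

*Proof.* Suppose that $K$ contains no line and that $\operatorname{int}K_\infty(x)^*=\emptyset$ for some $x\in K$. By separation, $0$ is a convex combination of finitely many unit vectors of $K_\infty(x)$. Let $\omega_1,\dots,\omega_p\in K(\infty)$ be their ends, numbered so that $\theta=\angle(\omega_1,\omega_2)$ is the largest mutual angle. By Lemma 2.2, $0<\theta<\pi$. This is impossible in rank one, where distinct ideal points are at angle $\pi$.

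In rank two, $M(\infty)$ is a metric graph in which every path of length at most $\pi$ without backtracking is shortest. Let $\omega\in K(\infty)$ be the midpoint of $\omega_1$ and $\omega_2$. Given $q$, for at least one $i\in\{1,2\}$ the path from $\omega_i$ through $\omega$ to $\omega_q$ does not backtrack. It lies in $K(\infty)$, so Lemma 2.2 forces its length to be less than $\pi$. It is therefore shortest, and

$$\theta/2+\angle(\omega,\omega_q)\le\theta .$$

Hence $\angle_x(\omega,\omega_q)<\pi/2$ for all $q$. This contradicts the choice of the vectors. □

We now construct a set without lines that is not pointed. It will be defined by finitely many convex constraints, each imposed only on an open region. Convexity survives because each constraint is strictly redundant on the boundary of its region. We first prove the required inequalities in a piecewise linear model.

Put $n=99$ and $I=\{1,\dots,n+1\}$. Let $E$ be the space of real arrays

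$$z=\big((\rho_j)_{j\in I},\ (\nu_{jk})_{j,k\in I,\ j\ne k}\big)$$

with the maximum norm. Let $\Sigma\subset E$ be the closed cone of arrays such that all $\nu_{jk}\ge0$ and, for each $j$,

$$\sum_{k\ne j}\nu_{jk}=\max\{-\rho_j,0\},\quad\text{with at most one nonzero term.}$$

On $E$, define

$$\Phi=\sum_{j\in I}\rho_j,\qquad \mu_k=\max_{j\ne k}\nu_{jk},\qquad \mu=\max_{k\in I}\mu_k .$$

For $k\in I$, define two functions $A_k,B_k$ and their *switches* by

$$A_k=n\mu_k-\rho_k,\qquad\qquad s_{A_k}=n\mu_k-\mu,$$

$$B_k=\frac3n\sum_{j\ne k}\max\{n\nu_{jk}-\rho_k,0\},\qquad s_{B_k}=2\sum_{j\ne k}\nu_{jk}-\mu .$$

All these functions are Lipschitz and positively homogeneous. Let $\mathcal G=\{A_k,B_k:k\in I\}$. We call $\psi\in\mathcal G$ *active* at $z$ if $s_\psi(z)>0$.

We shall use one normalization twice. If $z\in\Sigma\setminus\{0\}$ and $\Phi(z)\le0$, then $\mu(z)>0$. Scale $z$ so that $\mu=1$, and choose $i$ with $\mu_i=1$. Then $A_i$ and $B_i$ are active, every $\rho_j\ge-1$, and

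$$A_i=n-\rho_i=\sum_{j\ne i}(1+\rho_j)+(-\Phi). \tag{3.3}$$

Every term on the right is nonnegative.

**Lemma 3.5.** *Let $z\in\Sigma\setminus\{0\}$ satisfy $\Phi(z)\le0$. If $\psi\in\mathcal G$ and $s_\psi(z)=0$, then some $\psi'\in\mathcal G$ is active at $z$ and satisfies $\psi'(z)>\psi(z)$.*

*Proof.* Normalize as above. Then $\psi=A_k$ or $\psi=B_k$ for some $k\ne i$.

- If $\psi=A_k$, then $\mu_k=1/n$ and $\psi(z)\le\theta:=2$.
- If $\psi=B_k$, then $\sum_{j\ne k}\nu_{jk}=1/2$ and $\psi(z)\le\theta:=9/2$.

Suppose that every active function is at most $\theta$ at $z$.

Since $A_i\le9/2$, (3.3) gives $\rho_i>0$ and $\rho_l\le7/2$ for $l\ne i$. For such $l$, either $A_l$ is inactive and $n\mu_l\le1$, or it is active and $n\mu_l=A_l+\rho_l\le8$. Thus

$$\mu_l\le 8/n,\quad\forall l\ne i. \tag{3.4}$$

Split $I\setminus\{i\}$ into $J=\{j:\nu_{ji}>0\}$ and its complement $J'$. By (3.4), $\rho_j\ge-8/n$ for $j\in J'$. Then (3.3) gives $|J'|(1-8/99)\le9/2$, so $|J'|\le4$. Since $\rho_i>0$, every $j$ with $\nu_{jk}>0$ belongs to $J'$.

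If $\psi=B_k$, we obtain the contradiction

$$\frac12=\sum_{j\in J'\setminus\{k\}}\nu_{jk}\le\frac{32}{99}.$$

If $\psi=A_k$, then $A_i\le2$, and some $j\in J'$ has $\rho_j=-1/n$. By (3.3),

$$\sum_{j\in J}(1+\rho_j)\le A_i-1+\frac1n .$$

For $j\in J$ we have $n\nu_{ji}-\rho_i=A_i-n(1+\rho_j)$. Since $|J|\ge n-4$,

$$B_i\ge3\Big(\frac{n-4}{n}A_i-A_i+1-\frac1n\Big)\ge3\Big(1-\frac9{99}\Big)>2 .$$

As $B_i$ is active, this is again a contradiction. □

Let $\mathbb H$ be the hyperbolic plane. Fix unit speed rays $c_k$, $k\in I$, issuing at equal angles from a point $p\in\mathbb H$. Let $\zeta_k$ be their ends. Write $\mathbb H^I$ for the Riemannian product of 100 copies of $\mathbb H$.

**Lemma 3.6.** *There are $\eta\in(0,1)$ and a closed convex set $K\subset\mathbb H^I$ that contains no line but contains the rays*

$$\gamma_k(t)=\big(c_k(w_{jk}t)\big)_{j\in I},\quad k\in I,$$

*where $w_{kk}=n-\eta$ and $w_{jk}=1$ for $j\ne k$.*

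*Proof.* **Step 1: Passing to the model.** Let $\Delta\subset\mathbb H$ be the closed ideal polygon with vertices $\zeta_l$, $l\in I$. Let $\Delta_k$ be the one with vertices $\zeta_l$, $l\ne k$. Let $\beta_k$ be the Busemann function of $c_k$, and put $d_k=d(\cdot,\Delta_k)$. These functions are convex and 1-Lipschitz. For $l\ne k$ and $t\ge0$,

$$\beta_k(c_k(t))=-t,\qquad \beta_k(c_l(t))=t+O(1),$$

$$d_k(c_k(t))=t+O(1),\qquad d_k(c_l(t))=O(1).$$

On the closed convex set $Q=\Delta^I$, define $\Lambda:Q\to E$ by

$$\rho_j=-\beta_j(x_j),\qquad \nu_{jk}=d_k(x_j).$$

The polygon $\Delta$ lies within a bounded distance of the union of the rays $c_k$. Hence there is $C>0$ such that

$$\operatorname{dist}(\Lambda x,\Sigma)\le C,\quad\forall x\in Q. \tag{3.5}$$

For $z\in\Sigma$, let $\ell_j=j$ if $\rho_j\ge0$. Otherwise, let $\ell_j$ be the index with $\nu_{j\ell_j}>0$. The geodesic $\gamma_z(t)=(c_{\ell_j}(|\rho_j|t))_{j\in I}$ starts at $\bar p=(p,\dots,p)$, lies in $Q$, and satisfies

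$$\Lambda\gamma_z(t)=tz+O(1),\quad t\ge0. \tag{3.6}$$

**Step 2: Choice of constants.** There is $\delta\in(0,1)$ with the following property. If

$$z\ne0,\quad \operatorname{dist}(z,\Sigma)\le\delta\|z\|,\quad \Phi(z)\le\delta\|z\|,\quad s_\psi(z)=0,$$

then $\psi'(z)>\psi(z)+\delta\|z\|$ for some $\psi'$ active at $z$.

Indeed, otherwise take counterexamples of norm one with $\delta\to0$ and the same $\psi$. A subsequence converges to a point to which Lemma 3.5 applies. The two strict inequalities supplied by that lemma persist near the limit with a uniform margin, which is a contradiction.

Next choose $\kappa\ge1$ such that $\psi(z)+\|z\|<\kappa\delta\|z\|$ for all $\psi\in\mathcal G$ and $z\ne0$. Put $\varepsilon=\min\{\delta/2,\,1/(n\kappa)\}$. For $\psi\in\{A_k,B_k\}$, define

$$g_\psi=\psi-\kappa\Phi-\varepsilon\rho_k .$$

This function is convex on $E$, nonincreasing in each $\rho_j$ and nondecreasing in each $\nu_{jl}$. The $\rho$-components of $\Lambda$ are concave and its $\nu$-components are convex. Therefore $g_\psi\circ\Lambda$ is convex on $Q$.

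Finally, choose $R>0$ larger than all values of all $g_\psi$ at $\Lambda\bar p$ and on the ball $\|z\|\le C/\delta$.

**Step 3: The convex set.** For $x\in Q$, put

$$G(x)=\max\big(\{R\}\cup\{g_\psi(\Lambda x):\psi\text{ is active at }\Lambda x\}\big).$$

We claim that

$$s_\psi(\Lambda x)=0\quad\Longrightarrow\quad g_\psi(\Lambda x)<G(x). \tag{3.7}$$

Write $z=\Lambda x$. There are three cases.

- If $\|z\|\le C/\delta$, then $g_\psi(z)<R$.
- If $\Phi(z)>\delta\|z\|$, then $g_\psi(z)<0$ by the choice of $\kappa$.
- Otherwise, (3.5) and Step 2 give an active $\psi'$ with $g_{\psi'}(z)-g_\psi(z)>(\delta-2\varepsilon)\|z\|\ge0$.

This proves (3.7).

Fix $x\in Q$. Switches that are nonzero at $\Lambda x$ keep their signs nearby. By (3.7) and continuity, functions whose switches vanish at $\Lambda x$ do not affect the maximum nearby. So, near $x$, the function $G$ is the maximum of a fixed finite family of continuous convex functions. Thus $G$ is continuous and locally convex along every geodesic of $Q$, and hence convex. The set

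$$K:=\{x\in Q:G(x)\le R\}$$

is closed and convex, and it contains $\bar p$.

**Step 4: The rays $\gamma_k$ lie in $K$.** Choose $\eta\in(0,1)$ with $(3+\kappa)\eta<\varepsilon(n-\eta)$. We have $\gamma_k=\gamma_z$, where $\rho_k=n-\eta$ and, for $j\ne k$, $\rho_j=-1$ and $\nu_{jk}=1$.

At this $z$, the switches of $A_l$ and $B_l$ equal $-1$ for $l\ne k$. Moreover,

$$A_k(z)=\eta,\qquad B_k(z)=3\eta,\qquad \Phi(z)=-\eta ,$$

so $g_{A_k}(z)<0$ and $g_{B_k}(z)<0$. By (3.6), $\gamma_k(t)\in K$ for large $t$. Since $\gamma_k(0)=\bar p\in K$, the whole ray lies in $K$.

**Step 5: $K$ contains no line.** By (3.6), for $z\in\Sigma$,

$$\gamma_z\subset K\ \text{ and }\ s_\psi(z)>0\quad\Longrightarrow\quad g_\psi(z)\le0. \tag{3.8}$$

Suppose that $K$ contains a line. Each of its components is constant or joins two distinct vertices of $\Delta$. Its two halves are therefore asymptotic to $\gamma_z$ and $\gamma_{z'}$, where $z,z'\in\Sigma\setminus\{0\}$ satisfy

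$$|\rho_j|=|\rho_j'|,\qquad \rho_j+\rho_j'\le0,\qquad\forall j\in I. \tag{3.9}$$

Both rays lie in $K$ by Lemma 2.1(iii).

Since $\Phi(z)+\Phi(z')\le0$, we may assume $\Phi(z)\le0$. Scale both arrays so that $z$ is normalized as in (3.3). Applying (3.8) to $A_i$ gives

$$A_i(z)\le\varepsilon\rho_i\le\varepsilon n\le1/\kappa\le1 .$$

By (3.3), it follows that $\rho_i\ge n-1$, that $|\rho_j|\le1$ for $j\ne i$, and that $\Phi(z')\le-\Phi(z)\le1/\kappa$.

Now (3.9) gives $\rho_i'=-\rho_i$. Hence $\mu_l(z')=\mu(z')=\rho_i$ for some $l\ne i$, and $A_l$ is active at $z'$. But

$$g_{A_l}(z')=n\rho_i-(1+\varepsilon)\rho_l'-\kappa\Phi(z')\ge n(n-1)-3>0 .$$

This contradicts (3.8). □

**Theorem 3.7.** *Let $M$ be the product of 100 hyperbolic planes, or the manifold of positive definite real matrices of order $N\ge200$ with the affine-invariant metric. There are an unbounded closed convex set $K\subset M$ containing no line and a point $o\in K$ such that each of the bifunctions*

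$$f_o(x,y)\qquad\text{and}\qquad \tilde f_o(x,y):=d(o,x)\big(d(o,y)-d(o,x)\big)$$

*has the following properties.*

(i) *It is continuous and monotone, and it satisfies $(f_1)$–$(f_3)$.*

(ii) *$S^P=S^D=\{o\}$.*

(iii) *The only feasible point is $o$, and $\mathcal F_K^+=\emptyset$.*

*In particular, $K$ is not pointed. The bifunction $\tilde f_o$ is convex in its second variable.*

*Proof.* Let $M=\mathbb H^I$ and take $K$ from Lemma 3.6. The rays $\gamma_k$ have a common speed $L$. Their ends $\omega_k\in K(\infty)$ have Busemann functions

$$b_{\omega_k}(x)=L^{-1}\sum_{j\in I}w_{jk}\beta_k(x_j).$$

As in the study of weighted configurations at infinity in [12], consider their sum

$$h(x):=L\sum_{k\in I}b_{\omega_k}(x)=\sum_{j\in I}\Big[(n-\eta)\beta_j(x_j)+\sum_{k\ne j}\beta_k(x_j)\Big].$$

Along a unit speed ray of $\mathbb H$, the asymptotic slope of $\beta_k$ is $-1$ if the ray ends at $\zeta_k$, and $1$ otherwise. Each bracket therefore has slope $\eta$, $2n-2-\eta$ or $2n-\eta$. Hence

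$$\lim_{t\to\infty}h(\gamma(t))/t>0\quad\text{for every ray }\gamma\text{ of }M. \tag{3.10}$$

Since $h$ is convex, its sublevel sets are bounded.

The Hessian of $\beta_k$ is positive semidefinite and vanishes only on multiples of $\nabla\beta_k$. A nonzero tangent vector of $\mathbb H$ is parallel to at most two of these gradients. Thus $h$ is strictly convex, and it has a unique minimizer $o$ on $K$.

Statements (i) and (ii) were noted above for $f_o$. For $\tilde f_o$, convexity of the distance gives convexity in $y$, together with $(f_2)$ for $T(x)=\{-\log_xo\}$. Monotonicity and (ii) follow from

$$\tilde f_o(x,y)+\tilde f_o(y,x)=-\big(d(o,x)-d(o,y)\big)^2,\qquad \tilde f_o(x,o)=-d(o,x)^2,\qquad \tilde f_o(o,\cdot)=0 .$$

To prove (iii), let $x\in K\setminus\{o\}$. Since $h(x)>h(o)$, some $k$ satisfies $b_{\omega_k}(x)>b_{\omega_k}(o)$. The vector $v=-\nabla b_{\omega_k}(x)$ belongs to $K_\infty(x)$, and convexity gives

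$$\langle v,\log_xo\rangle\ge b_{\omega_k}(x)-b_{\omega_k}(o)>0 .$$

For small $t>0$, both bifunctions are then negative at $(x,\exp_x(tv))$. So $x$ is not feasible. At $x=o$, both bifunctions vanish identically and $K_\infty(o)\ne\{0\}$. Thus $o$ is feasible but not strictly feasible. By Theorem 3.3, $K$ is not pointed.

Finally, consider the block diagonal positive definite matrices with 100 blocks of order two and determinant one, followed by an identity block if $N>200$. They form a complete totally geodesic submanifold isometric to $\mathbb H^I$ up to a constant factor. The example carries over unchanged. □

**Corollary 3.8.** *The finite spherical building given by the join of 100 sets of 100 points has a nonempty closed convex subset that contains no antipodal pair and lies in no closed ball of radius $\pi/2$. In particular, this subset is not a subbuilding.*

*Proof.* The building $Q(\infty)$ is the join of 100 copies of $\{\zeta_k:k\in I\}$. Its subset $K(\infty)$ is closed and convex by Lemma 2.1(v). It contains no antipodal pair by Lemma 2.2, whereas every point of a subbuilding has an antipode in it. By (3.10) and Lemma 2.1(iv),

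$$\sum_{k\in I}\cos\angle(\omega_k,\omega)<0,\quad\forall\omega\in Q(\infty).$$

So every $\omega$ is at angle greater than $\pi/2$ from some $\omega_k\in K(\infty)$. □

*Remark 3.9.* Theorem 3.3 is the counterpart of [11, Theorem 3.1] and [19, Theorem 3.2] on Hadamard manifolds. It needs no stability assumption, and its condition on $K$ is necessary. Being finite-dimensional, it does not contain those Banach space results.

*Remark 3.10.* We have not tried to minimize the number of factors. By Theorems 3.4 and 3.7, the least rank of a symmetric space of noncompact type containing a line-free, non-pointed closed convex set lies between 3 and 100. Corollary 3.8 concerns the radius question only. It makes no claim about the weaker fixed point question studied in [3, 15], or about Tits' centre conjecture for subcomplexes.
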